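\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the local smoothness of regularization paths for piecewise differentiable regularization terms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

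\begin{document}
\maketitle

\begin{abstract}
Path-following methods for regularized optimization problems rely on the regularization path being smooth away from exceptional points. For a smooth objective and a piecewise differentiable regularization term, Gebken, Bieker and Peitz gave five conditions under which the critical regularization path is locally the projection of a manifold. Their proof begins by showing that the set where all selection functions are active is a manifold. We give a shorter proof which omits this step. We solve the reduced optimality system by the implicit function theorem, and the chain rule shows that the omitted selection functions stay active along its solutions. The argument needs one of the five conditions only on a smaller set, and it shows that the path is itself a submanifold. An example demonstrates that it also applies when the omitted step is false.
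\end{abstract}

\noindent\textbf{Key words.} Regularization path, piecewise differentiable function, Pareto critical set

\section{Introduction}

Many problems in regression, classification and constrained optimization ask for a compromise between a smooth objective $f:\R^n\to\R$ and a nonsmooth \emph{regularization term} $g:\R^n\to\R$, such as the $\ell^1$-norm, the hinge loss or an exact penalty. The usual model is
\[
  \min_{x\in\R^n} f(x)+\lambda g(x), \qquad \lambda\ge 0 .
\]
A good value of $\lambda$ is rarely known in advance, so one traces the solutions as $\lambda$ varies. They form the \emph{regularization path}. Replacing minimizers by critical points gives the \emph{critical regularization path} $R_c$, which is the same set if $f$ and $g$ are convex. To trace it, one has to know where it is smooth and what its tangents are.

The path was shown to be piecewise linear for sparse regression in \cite{OPT2000,EHJ2004}, for support-vector machines in \cite{HRT2004}, and for piecewise quadratic $f$ with piecewise linear $g$ in \cite{RZ2007}. Curved paths were studied in \cite{ZL2015} for convex exact penalty problems and in \cite{BGP2022} for the $\ell^1$-norm. In \cite{GBP}, Gebken, Bieker and Peitz treated general piecewise differentiable $g$, extending Hillermeier's approach to smooth multiobjective problems \cite{H2001}. Their main result states that, under five assumptions at a point, $R_c$ is locally the projection of the zero set of an explicit map $h$, and that this zero set is a manifold with tangent space $\ker Dh$ (Theorem 3.13 of \cite{GBP}, together with Lemma 3.12 and Section 3.3 there). We are not aware of another proof in this generality.

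Our aim is to prove this result more simply. The difficulty is that $h$ involves only some of the smooth pieces of $g$, so one has to show that the other pieces are active at the zeros of $h$. In \cite{GBP}, this is done before $h$ is introduced. The set $\Omega^K$ where all pieces agree and the set where the chosen pieces agree are each shown to be manifolds by the constant rank theorem, and one is then shown to be open in the other. The level set theorems of \cite{L2012} are afterwards invoked once more for $h$.

We reverse the order and parametrize the zero set of $h$ first. Along this parametrization, all pieces of $g$ have the same derivative, so they remain equal. Thus one manifold is constructed instead of three, no comparison of submanifolds is needed, and the full rank and constant rank cases are handled together. Besides two textbook formulas for the Clarke subdifferential, which \cite{GBP} also quotes, we use only the implicit function theorem. As by-products, $\Omega^K$ no longer has to be a manifold, and $R_c$ turns out to be a submanifold of $\R^n$ locally, rather than just a projection of one.

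Section~\ref{sec:basic} fixes the notation and proves a classical lemma on level sets. Section~\ref{sec:structure} contains the proof. Section~\ref{sec:examples} gives two examples concerning the weakened assumption, and Section~\ref{sec:conclusion} concludes.

\section{Basic concepts}\label{sec:basic}

\subsection{Piecewise differentiable functions}

We use the terminology of \cite{S2012}. Let $U\subseteq\R^n$ be open and $s\ge1$.

\begin{definition}
A continuous function $g:U\to\R$ is $PC^s$, with \emph{selection functions} $g_1,\dots,g_k\in C^s(U)$, if $g(x)\in\{g_1(x),\dots,g_k(x)\}$ for every $x\in U$. Its \emph{active} and \emph{essentially active sets} at $x$ are
\[
  I(x):=\{i: g_i(x)=g(x)\},\qquad
  I^e(x):=\{i: x\in\cl(\interior\{y\in U: g_i(y)=g(y)\})\}.
\]
\end{definition}

Such a function is locally Lipschitz. For $f\in C^1$ and $\lambda\ge0$, the Clarke subdifferential satisfies
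\begin{equation}\label{eq:subdiff}
  \partial g(x)=\conv\{\nabla g_i(x): i\in I^e(x)\},\qquad
  \partial(f+\lambda g)(x)=\nabla f(x)+\lambda\,\partial g(x);
\end{equation}
see \cite[Proposition 4.3.1]{S2012} and \cite[Section 2.3]{C1990}, respectively.

\subsection{Multiobjective optimization}

The critical regularization path and the \emph{Pareto critical set} of the pair $(f,g)$ are
\begin{align*}
  R_c&:=\{x\in\R^n: 0\in\partial(f+\lambda g)(x)\text{ for some }\lambda\ge0\},\\
  P_c&:=\{x\in\R^n: 0\in\conv(\{\nabla f(x)\}\cup\partial g(x))\}.
\end{align*}
Since $\partial g(x)$ is convex, $x\in P_c$ means that
\begin{equation}\label{eq:KKT}
  0\in\alpha\nabla f(x)+(1-\alpha)\,\partial g(x)
\end{equation}
for some $\alpha\in[0,1]$. Substituting $\alpha=1/(1+\lambda)$, we see that $x\in R_c$ means the same with $\alpha\in(0,1]$. In particular, $R_c\subseteq P_c$.

\subsection{Level sets}

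All submanifolds below are embedded and of class $C^1$. The next lemma is the classical constant rank level set theorem in parametric form. Its proof is the usual argument for functional dependence, which is familiar in optimization from the constant rank constraint qualification \cite{J1984}. We include it to keep the article self-contained.

\begin{lemma}\label{lem:level}
Let $W\subseteq\R^N$ be open and let $F:W\to\R^p$ be $C^1$, with $F(z^0)=0$ and $\rk DF=m$ near $z^0$. Then there are an open neighborhood $W'\subseteq W$ of $z^0$, an open ball $B\subseteq\R^{N-m}$ and a $C^1$ map $\gamma:B\to W'$, of the form $\gamma(t)=(t,\varphi(t))$ up to a permutation of coordinates, such that
\[
  F^{-1}(0)\cap W'=\gamma(B)\qquad\text{and}\qquad \im D\gamma(t)=\ker DF(\gamma(t))\quad\forall t\in B.
\]
\end{lemma}

\begin{proof}
Let $\tilde F$ consist of $m$ components of $F$ whose gradients at $z^0$ are linearly independent. Near $z^0$, both $D\tilde F$ and $DF$ have rank $m$, so they have the same kernel. Within this neighborhood, the implicit function theorem gives $W'$, $B$ and $\gamma$ with the stated properties for $\tilde F$. As the kernels agree, $D(F\circ\gamma)=0$, so $F\circ\gamma\equiv F(z^0)=0$. Hence $\gamma(B)\subseteq F^{-1}(0)\cap W'\subseteq\tilde F^{-1}(0)\cap W'=\gamma(B)$.
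\end{proof}

\section{The structure of the regularization path}\label{sec:structure}

Let $f$ be $C^2$, let $g$ be $PC^2$ and let $x^0\in P_c$. Fix an open neighborhood $U$ of $x^0$ and $C^2$ selection functions $g_1,\dots,g_k$ of $g|_U$. With $K:=\{1,\dots,k\}$, put
\begin{align*}
  P_c^K&:=\{x\in U: 0\in\conv\{\nabla f(x),\nabla g_1(x),\dots,\nabla g_k(x)\}\},\\
  \Omega^K&:=\{x\in U: I^e(x)=K\}.
\end{align*}
The five assumptions below are those of \cite{GBP}, with the same labels. The only change is that \ref{A1}(iii) is required there on all of $U$, and here only on $P_c^K$.

\subsection{The structure of $P_c^K$}

\begin{assumption}\label{A1}
\textup{(i)} $I(x^0)=K$. \textup{(ii)} $I^e(x)=I(x)$ for all $x\in U$. \textup{(iii)} The dimension of $\aff\{\nabla g_i(x):i\in K\}$ is the same at every $x\in P_c^K$ as at $x^0$.
\end{assumption}

\begin{assumption}\label{A2}
$\nabla f(x^0)\notin\aff(\partial g(x^0))$.
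\end{assumption}

\begin{assumption}\label{A3}
Let $r:=\dim\aff(\{\nabla f(x^0)\}\cup\partial g(x^0))$. After renumbering the selection functions, the vectors $\nabla f(x^0),\nabla g_1(x^0),\dots,\nabla g_r(x^0)$ are affinely independent, and zero is a convex combination of them with coefficient vector $\mu^0\in Q:=(\R^{>0})^{r+1}$.
\end{assumption}

Appending a coordinate $1$ to each vector turns affine combinations into linear ones and raises dimensions by one. We therefore work in $\R^{n+1}$ with
\[
  a_0(x):=\begin{pmatrix}\nabla f(x)\\1\end{pmatrix},\qquad
  a_i(x):=\begin{pmatrix}\nabla g_i(x)\\1\end{pmatrix}\quad(i\in K),\qquad
  e:=\begin{pmatrix}0\\1\end{pmatrix},
\]
and let $A(x)$ be the matrix with columns $a_0(x),\dots,a_r(x)$. Part a) of the next lemma is the dimension count from the proof of \cite[Lemma 3.12]{GBP} in these coordinates.

\begin{lemma}\label{lem:linear}
Let \ref{A1}--\ref{A3} hold. There are an open neighborhood $V\subseteq U$ of $x^0$ and a $C^1$ map $\hat\mu:V\to Q$ with $\hat\mu(x^0)=\mu^0$ and the following properties.
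\begin{itemize}
  \item[a)] For $x\in P_c^K\cap V$ and $i\in K$, the gradient $\nabla g_i(x)$ is an affine combination of $\nabla g_1(x),\dots,\nabla g_r(x)$.
  \item[b)] For $(x,\mu)\in V\times Q$, we have $A(x)\mu=e$ if and only if $x\in P_c^K$ and $\mu=\hat\mu(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Wherever $A(x)$ has independent columns, the only possible solution of $A(x)\mu=e$ is
\[
  \hat\mu(x):=\bigl(A(x)^\top A(x)\bigr)^{-1}A(x)^\top e .
\]
Let $V\subseteq U$ be the open set where the columns are independent and $\hat\mu(x)\in Q$. By \ref{A3}, $x^0\in V$ and $\hat\mu(x^0)=\mu^0$.

a) Since $I^e(x^0)=K$, formula \eqref{eq:subdiff} shows that $a_0(x^0),\dots,a_k(x^0)$ have rank $r+1$. By \ref{A2}, removing $a_0(x^0)$ lowers the rank to $r$. By \ref{A1}(iii), the vectors $a_1(x),\dots,a_k(x)$ then have rank $r$ for all $x\in P_c^K$. If also $x\in V$, the first $r$ of them are independent, and so they span the others.

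b) A point $x\in U$ lies in $P_c^K$ exactly when $e$ is a nonnegative combination of $a_0(x),\dots,a_k(x)$. This gives ``only if''. Together with a), it shows that $A(x)\mu=e$ is solvable for $x\in P_c^K\cap V$, which gives ``if''.
\end{proof}

\subsection{The structure of $P_c^K\cap\Omega^K$}

With $\mu=(\alpha,\beta_1,\dots,\beta_r)$, the reduced optimality system of \cite{GBP} is given by $h:U\times Q\to\R^{n+r}$,
\[
  h(x,\mu):=
  \begin{pmatrix}
    \alpha\nabla f(x)+\sum_{j=1}^r\beta_j\nabla g_j(x)\\[2pt]
    \alpha+\sum_{j=1}^r\beta_j-1\\[2pt]
    (g_j(x)-g_1(x))_{j=2,\dots,r}
  \end{pmatrix}
  =\begin{pmatrix}A(x)\mu-e\\[2pt] (g_j(x)-g_1(x))_{j=2,\dots,r}\end{pmatrix}.
\]

\begin{assumption}\label{A4}
Either \textup{(a)} $Dh$ has full rank $m:=n+r$ on $h^{-1}(0)$, or \textup{(b)} $Dh$ has constant rank $m$ on $U\times Q$.
\end{assumption}

We can now prove the main theorem. Let $\pr_x$ denote the projection $(x,\mu)\mapsto x$.

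\begin{theorem}\label{thm:main}
Let \ref{A1}--\ref{A4} hold.
\begin{itemize}
  \item[a)] The set $h^{-1}(0)$ is a submanifold of dimension $n+r+1-m$, which equals $1$ in case \ref{A4}\textup{(a)}. Its tangent space at $(x,\mu)$ is $\ker Dh(x,\mu)$.
  \item[b)] There is an open neighborhood $U'\subseteq V$ of $x^0$ with
  \begin{equation}\label{eq:projection}
    P_c^K\cap\Omega^K\cap U'=\pr_x(h^{-1}(0))\cap U'.
  \end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
a) Full rank is an open condition, so in both cases $Dh$ has rank $m$ near each zero of $h$. Lemma~\ref{lem:level} at these zeros gives the claim.

b) Take $W'\subseteq V\times Q$ and $\gamma:B\to W'$ from Lemma~\ref{lem:level} at the zero $(x^0,\mu^0)$, and put $y:=\pr_x\circ\gamma$. Since $h\circ\gamma=0$, we have $g_1\circ y=\dots=g_r\circ y$, and $y(B)\subseteq P_c^K\cap V$ by Lemma~\ref{lem:linear}\,b). Fix $i\in K$ and $t\in B$. By Lemma~\ref{lem:linear}\,a), $\nabla g_i(y(t))=\sum_{j=1}^r c_j\nabla g_j(y(t))$ for some numbers $c_j$ with sum $1$. The chain rule yields
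\begin{equation}\label{eq:key}
  D(g_i\circ y)(t)=\sum_{j=1}^r c_j\,D(g_j\circ y)(t)=D(g_1\circ y)(t).
\end{equation}
So $g_i-g_1$ is constant on $y(B)$, and the constant is zero by \ref{A1}(i), because $x^0\in y(B)$. Thus all selection functions agree on $y(B)$. They are therefore all active there, and \ref{A1}(ii) gives
\begin{equation}\label{eq:inclusion}
  y(B)\subseteq P_c^K\cap\Omega^K .
\end{equation}

Now let $U':=\{x\in V:(x,\hat\mu(x))\in W'\}$, which is an open neighborhood of $x^0$, and let $x\in U'$. We use Lemma~\ref{lem:linear}\,b) in both directions. If $x\in P_c^K\cap\Omega^K$, then $h(x,\hat\mu(x))=0$. If $h(x,\mu)=0$ for some $\mu$, then $\mu=\hat\mu(x)$, so $(x,\mu)\in h^{-1}(0)\cap W'=\gamma(B)$, and $x\in P_c^K\cap\Omega^K$ by \eqref{eq:inclusion}.
\end{proof}

\begin{remark}
Two details complete the comparison with the statements in \cite{GBP}.
\begin{itemize}
  \item[a)] There, the domain of $h$ is written as $\R^n\times Q$, which presupposes globally defined selection functions. The proof of part a) uses only \ref{A4}, so it applies unchanged on that domain.
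  \item[b)] There, \eqref{eq:projection} is also stated for $C^1$ data without \ref{A4}, with \ref{A1}(iii) on all of $U$. This variant is not needed for the theorem, but it has the same proof. Lemma~\ref{lem:linear} then holds with a continuous $\hat\mu$, and its part a) holds for all $x\in V$. Apply Lemma~\ref{lem:level} at $x^0$ to $F=(g_j-g_1)_{j=2,\dots,r}$, which has rank $r-1$ on $V$, and put $y:=\gamma$ and $U':=W'$. (If $r=1$, take the identity on a ball in $V$ around $x^0$.) Then \eqref{eq:key} gives $F^{-1}(0)\cap U'=\Omega^K\cap U'$, and \eqref{eq:projection} follows from Lemma~\ref{lem:linear}\,b).
\end{itemize}
\end{remark}

\subsection{The structure of $P_c$ and $R_c$}

The last assumption excludes critical points with other active sets near $x^0$.

\begin{assumption}\label{A5}
$I^e(x)=I^e(x^0)$ for all $x\in P_c$ in some neighborhood of $x^0$.
\end{assumption}

\begin{corollary}\label{cor:path}
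Let \ref{A1}--\ref{A5} hold. For every sufficiently small open neighborhood $U'$ of $x^0$:
\begin{itemize}
  \item[a)] $R_c\cap U'=P_c\cap U'=\pr_x(h^{-1}(0))\cap U'$.
  \item[b)] This set is a submanifold of $\R^n$ of dimension $n+r+1-m$, with tangent space $\pr_x(\ker Dh(x,\hat\mu(x)))$ at $x$.
\end{itemize}
\end{corollary}

\begin{proof}
a) Equation \eqref{eq:projection} persists when $U'$ is shrunk, so by \ref{A5} we may assume $P_c\cap U'\subseteq\Omega^K$. By \eqref{eq:subdiff}, $P_c\cap\Omega^K=P_c^K\cap\Omega^K$. Hence $P_c\cap U'$ is the set in \eqref{eq:projection}. Its points satisfy \eqref{eq:KKT} with $\alpha>0$, so they lie in $R_c$, and $R_c\subseteq P_c$ always holds.

b) The map $(x,\mu)\mapsto(x,\mu-\hat\mu(x))$ is a $C^1$ diffeomorphism of $U'\times\R^{r+1}$ which preserves $x$. By a) and Lemma~\ref{lem:linear}\,b), it carries the submanifold $h^{-1}(0)\cap(U'\times Q)$ onto $(R_c\cap U')\times\{0\}$.
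\end{proof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:path}\,a) make up the main result of \cite{GBP}. Part b) of the corollary is an addition. For smooth objectives, uniqueness of the multipliers was used in a similar way in \cite{GPD2019} to compute tangent cones, and in \cite{HHIKT2020} to show that Pareto sets of strongly convex problems are diffeomorphic to simplices under a rank condition.

\section{Examples}\label{sec:examples}

The first example confirms that the manifold structure of $\Omega^K$, established in \cite[Lemma 3.5]{GBP}, is not used implicitly in our proof.

\begin{example}
Let
\[
  f(x)=(x_1-1)^2+x_2^2+x_3^2,\qquad g(x)=|x_1|+|x_2x_3|,\qquad x^0=(\tfrac12,0,0)^\top .
\]
On $U=(0,1)\times\R^2$, take $g_1(x)=x_1+x_2x_3$ and $g_2(x)=x_1-x_2x_3$. Then \ref{A1}(i) and (ii) hold. The set $\Omega^K=\{x\in U:x_2x_3=0\}$ consists of two crossing planes, so it is not a manifold at $x^0$.

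Suppose that a convex combination $\alpha\nabla f+\beta_1\nabla g_1+\beta_2\nabla g_2$ vanishes at $x\in U$. With $\theta:=\beta_1-\beta_2$, this reads
\[
  \beta_1+\beta_2=2\alpha(1-x_1),\qquad 2\alpha x_2+\theta x_3=0,\qquad \theta x_2+2\alpha x_3=0 .
\]
The first equation forces $\alpha>0$ and $|\theta|<2\alpha$, so the other two give $x_2=x_3=0$. It follows that $P_c^K=P_c\cap U=(0,1)\times\{0\}\times\{0\}$. This segment lies in $\Omega^K$, and $\nabla g_1=\nabla g_2=(1,0,0)^\top$ on it. Hence \ref{A5} and \ref{A1}(iii) hold. As $\nabla f(x^0)=(-1,0,0)^\top$, so do \ref{A2} and \ref{A3}, with $r=1$ and $\mu^0=(\frac12,\frac12)$. On $h^{-1}(0)$, the upper left $3\times3$ block of $Dh$ has determinant $2\alpha(4\alpha^2-\beta_1^2)>0$, and the last row is $(0,0,0,1,1)$. This gives \ref{A4}(a).

Thus Corollary~\ref{cor:path} applies. The version of \ref{A1}(iii) in \cite{GBP} fails on every neighborhood of $x^0$, since $\nabla g_1\ne\nabla g_2$ off the segment.
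\end{example}

The second example shows that what remains of \ref{A1}(iii) cannot be dropped from Theorem~\ref{thm:main}.

\begin{example}
On $U=\R$, let $f(x)=(x-1)^2$, $g_1(x)=x$, $g_2(x)=x+x^3$, $g=\max\{g_1,g_2\}$ and $x^0=0$. Then \ref{A1}(i), \ref{A1}(ii), \ref{A2} and \ref{A3} hold with $r=1$ and $\mu^0=(\frac13,\frac23)$. The map $h(x,\mu)=(2\alpha(x-1)+\beta_1,\ \alpha+\beta_1-1)^\top$ satisfies \ref{A4}(a). However, $\pr_x(h^{-1}(0))=(-\infty,1)$ while $\Omega^K=\{0\}$, so \eqref{eq:projection} fails.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have derived the structure theorem of Gebken, Bieker and Peitz from a rank count, one parametrization given by the implicit function theorem, and the chain rule identity \eqref{eq:key}. No information on the geometry of $\Omega^K$ is required, and under the five assumptions the critical regularization path is locally an embedded submanifold.

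Two directions remain for further work:
\begin{itemize}
  \item The article \cite{GBP} proposes extensions to nonsmooth $f$ and to several regularization terms. Since \eqref{eq:key} concerns one family of selection functions at a time, it may be useful there as well.
  \item Assumption \ref{A5} enters only in Corollary~\ref{cor:path} and still has to be checked a posteriori. For path-following methods, it would be useful to replace it by a condition at $x^0$ that can be checked for general $PC^2$ functions.
\end{itemize}

\end{document}
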